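# Minimal agreement for distributed nuclear-norm approximation via Schubert cells

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nuclear norm of a $d\times N$ matrix becomes a separable convex function of the columns once the $N$ agents holding them agree on a symmetric $d\times d$ matrix. We ask how many numbers the agents must agree on if the local convex functions are arbitrary and the norm is only required within a factor $K$. For $K=\sqrt k$, with $k\le d$ an integer, and large networks, the answer is $d^2/(2k)+O(d)$. Block-diagonal agreement is therefore optimal, leading constant included. The proof turns any formulation into a continuous family of dominating matrices and counts dimensions of Schubert cells. We also show that for $K<\sqrt2$ and $N\ge 2d$ the answer is exactly $d(d+1)/2$, so that saving one coordinate costs as much distortion as saving about half of them.

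*Keywords:* Distributed optimization; multi-task learning; nuclear norm; agreement constraints; flag manifolds

## 1. INTRODUCTION

This paper studies the size of the agreement constraint in distributed convex optimization with nuclear-norm regularization. Mateos-Núñez and Cortés (2015) split this regularizer across a network by giving each agent a copy of an auxiliary symmetric matrix. Its $d(d+1)/2$ entries are what neighbors exchange at every iteration, whatever the number of agents. We ask whether another convex formulation, exact or approximate, could use fewer.

*Literature review:* The formulation just described rests on a variational characterization used for multi-task feature learning by Argyriou et al. (2008). Shorter messages have been obtained by leaving the framework of convex optimization with agreement, either through nonconvex factorizations with a rank bound (Mardani et al., 2013) or by building the shared subspace over successive rounds (Wang et al., 2016). We know of no earlier lower bound within the framework.

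The closest lower bounds concern other models. The dimension of real-valued messages is a classical subject in mechanism design (Mount and Reiter, 1974; Nisan and Segal, 2006) and distributed computation (Abelson, 1980). We borrow from that literature the device of exchanging the data of two instances that share a message; see (Chakrabarti and Kale, 2016) for a related multi-party argument in deterministic approximation. Zhang et al. (2015) prove a quadratic bit bound for deterministic distributed rank estimation. Randomized linear sketches of the nuclear norm of a $d\times d$ matrix have dimension $d^{2-o(1)}$, but $o(d^2)$, at fixed accuracy (Yang, 2026), and a factor $K$ can be achieved in streaming space $\tilde O(d^2/K^4)$ (Li and Woodruff, 2017). These results do not transfer, because an agreement variable may depend nonlinearly on the whole matrix and must work for every matrix. The answers here are indeed different.

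Our extremal value is the one in the theorem of Turán (1941). In the matrix version of Turán's problem posed by Weaver (2018), by contrast, block-diagonal matrices are far from extremal. Our analysis adapts the duality-gap argument of Shapley–Folkman type (Aubin and Ekeland, 1976) and the use of Schubert conditions in eigenvalue inequalities (Fulton, 2000).

*Statement of contributions:* Let $\mathsf m(d,N,K)$ be the least dimension of the agreement variable in a separable convex formulation that approximates the nuclear norm within a factor $K$, and let

$$\tau(d,L):=\sum_{j\ge1}\max\{d-jL,0\}.$$

Our main result, Theorem 5.2, states that for $1\le K\le\sqrt d$ and $N>d^2$,

$$\Big(1-\frac{d^2}{N}\Big)\,\tau(d,K^2)\ \le\ \mathsf m(d,N,K)\ \le\ \tau(d,\lfloor K^2\rfloor)+d .$$

For an integer $k$, the number $\tau(d,k)$ counts the free off-diagonal entries of a symmetric matrix with $k$ balanced diagonal blocks. Thus, in large networks, no convex formulation saves more than $d$ coordinates over block-diagonal agreement. Theorem 5.5 shows that the formulation of Mateos-Núñez and Cortés has exactly the minimal dimension when $N\ge d+1$, and remains minimal for every $K<\sqrt2$ when $N\ge2d$. Proposition 5.6 shows that the order $d^2/K^2$ already holds for $N\ge d\ge202K^2$. We assume no smoothness, symmetry, or semidefinite representability of the local functions.

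## 2. PRELIMINARIES

Here we fix notation and state the standard results used in the proofs.

*Notational conventions.* The columns of $W,Y\in\mathbb R^{d\times N}$ are $w_i,y_i$. We write $\|\cdot\|_*$, $\|\cdot\|$ and $\|\cdot\|_{\mathcal F}$ for the nuclear, spectral and Frobenius norms. The first two are dual under $\langle Y,W\rangle=\operatorname{trace}(Y^\top W)$. The symmetric and positive semidefinite matrices are denoted $\mathbb S^d$ and $\mathbb S^d_{\succeq0}$. For $X\in\mathbb S^d$, the positive and negative parts in $X=X_+-X_-$ depend continuously on $X$.

*Variational characterization.* Let $D^\dagger$ be the pseudoinverse of $D$ and $\mathcal C(D)$ its column space. Define

$$\phi^{\circ}(w,D):=\tfrac12\,w^\top D^\dagger w+\tfrac1{2N}\operatorname{trace}(D)$$

if $D\succeq0$ and $w\in\mathcal C(D)$, and $\phi^\circ:=+\infty$ otherwise. This function is jointly convex, and

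$$\|W\|_*=\min_{D\in\mathbb S^d}\sum_{i=1}^N\phi^\circ(w_i,D),\tag{1}$$

with minimizer $\sqrt{WW^\top}$; see (Mateos-Núñez and Cortés, 2015, Sec. 2).

*Convexity.* We use two elementary facts.

- **(C1)** A linear program in nonnegative variables with $n$ equality constraints and a nonempty bounded feasible set has an optimizer with at most $n$ nonzero entries.
- **(C2)** Let $S\subset\mathbb R\times\mathbb R^n$ be compact and convex. If $\{s:(s,q)\in S\}$ is nonempty and contained in $(-\infty,R)$, then some $b\in\mathbb R^n$ satisfies $s-\langle b,p-q\rangle<R$ for all $(s,p)\in S$.

To obtain (C2), strictly separate $S$ from $[R,\infty)\times\{q\}$. The coefficient of $s$ is nonnegative because the ray is unbounded, and nonzero because the slice is nonempty.

*Flags and Schubert cells.* For $1\le r\le d$, let $\mathcal O_r\subset\mathbb S^d$ be the compact set of matrices with eigenvalues $r,r-1,\dots,1$ and $d-r$ zeros. Let $F_j(A)$ be the span of the eigenvectors for the $j$ largest eigenvalues of $A\in\mathcal O_r$. This identifies $\mathcal O_r$ with the manifold of flags $F_1\subset\dots\subset F_r\subseteq\mathbb R^d$, where $\dim F_j=j$.

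Fix an ordered basis of $\mathbb R^d$. Each flag has unique generators $f_1,\dots,f_r$, with $F_j=\operatorname{span}(f_1,\dots,f_j)$, in echelon form: the last nonzero coordinate of $f_j$ equals $1$ and occupies a position $\pi(j)$, and $f_j$ vanishes in positions $\pi(1),\dots,\pi(j-1)$. The other coordinates of $f_j$ preceding $\pi(j)$ are free. The flags with a given injection $\pi$ form a *Schubert cell*, whose dimension is the total number of free coordinates. These cells form a finite CW decomposition of $\mathcal O_r$ (Ehresmann, 1937).

*Cohomology with compact supports.* We write $H^q_c$ for compactly supported sheaf cohomology, with $\mathbb Z_2$ coefficients, of locally compact Hausdorff spaces. Open inclusions act on it functorially through extension by zero. The following facts can be found in (Bredon, 1997, Chs. II and IV).

- **(H1)** If $X$ is compact and nonempty and $B\subseteq\mathbb R^m$ is an open ball, then $H_c^m(B\times X)\to H^m_c(\mathbb R^m\times X)$ is an isomorphism of nonzero groups. This is the Künneth formula.
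- **(H2)** If $Z\subseteq X$ is closed, then $H^q_c(X\setminus Z)\to H^q_c(X)\to H^q_c(Z)$ is exact. Also, $H_c^q(\mathbb R^\ell)=0$ for $q\ne\ell$.
- **(H3)** If every fiber of a continuous map $E\to Z$ has $H^q_c=0$ for all $q\le m$, then $H^m_c(E)=0$. This follows from the Leray spectral sequence with compact supports.

*Gaussian measure.* The following two results are needed only in Section 5.3. Let $\gamma_n$ be the standard Gaussian measure and $B^n$ the closed Euclidean unit ball.

- **(G1)** For $1\le m\le n$, every continuous map $\mathbb R^n\to\mathbb R^m$ has a fiber $\mathcal Z$ with $\gamma_n(\mathcal Z+tB^n)\ge\gamma_m(tB^m)$ for all $t>0$ (Gromov, 2003; Klartag, 2017, Thm 1.1).
- **(G2)** For a standard Gaussian $d\times r$ matrix with $r\le d$, each of the events $\sigma_{\max}>\sqrt d+\sqrt r+t$ and $\sigma_{\min}<\sqrt d-\sqrt r-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Thm II.13).

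## 3. SEPARABLE FORMULATIONS OF THE NUCLEAR NORM

Consider the minimization of $\sum_if_i(w_i)+\gamma\|W\|_*$, where agent $i$ owns the column $w_i$ and the convex loss $f_i$. What makes (1) useful is that it leaves a sum of local convex functions coupled by one common argument. We take this property as our definition.

### 3.1 The agreement dimension

**Definition 3.1. (Separable formulation):** Let $K\ge1$. A *$K$-formulation of dimension $m$* is a family of convex functions $\phi_1,\dots,\phi_N:\mathbb R^d\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ such that, for every $W\in\mathbb R^{d\times N}$,

$$\sum_{i=1}^N\phi_i(w_i,z)\ \ge\ \|W\|_*\quad\text{for all }z\in\mathbb R^m,\tag{2a}$$

$$\sum_{i=1}^N\phi_i(w_i,z)\ \le\ K\|W\|_*\quad\text{for some }z\in\mathbb R^m.\tag{2b}$$

The *agreement dimension* $\mathsf m(d,N,K)$ is the least $m$ for which such a family exists.

Given a formulation, the agents minimize $\sum_i\big(f_i(w_i)+\gamma\phi_i(w_i,z_i)\big)$ subject to $z_i=z_j$ for all $i,j$. For nonnegative losses, a minimizer solves the original problem within a factor $K$. Private variables and constraints are absorbed in $\phi_i$. The number $m$ is the length of the copies that neighbors exchange; it does not measure the total communication of an arbitrary protocol.

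The agreement dimension is nondecreasing in $N$, since an agent can be removed by adding $\phi_N(0,\cdot)$ to $\phi_{N-1}$. It is at most $d(d+1)/2$ by (1), and at most $dN$ by agreeing on $W$ itself.

**Remark 3.2. (Smoothed, squared and constrained versions):** Suppose (2a) holds, but (2b) holds only on one sphere $\|W\|_*=s>0$. Take the perspectives $t\phi_i(w/t,z/t)$ for $t>0$, extended by $0$ at the origin and by $+\infty$ elsewhere. They form a $K$-formulation with agreement variable $(z,t)$. Our lower bounds therefore apply, with a loss of one coordinate, to the other regularizers of Mateos-Núñez and Cortés (2015):

- If the columns are confined to the ball of radius $r_w$, take $s=r_w$.
- A $K$-approximation of $\|[W|\sqrt\epsilon\,\mathrm I_d]\|_*$ satisfies (2b) on the sphere with factor $K(1+d\sqrt\epsilon/s)$.
- If a separable sum $\Phi$ approximates $\|W\|_*^2$ within $K^2$, use $\Phi/(2Ks)+Ks/2$.

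### 3.2 Block-diagonal agreement

Evaluating the sum that defines $\tau$, with $r=\lfloor d/L\rfloor$ and $\theta=d/L-r$, gives

$$\tau(d,L)=rd-L\,\frac{r(r+1)}2=\frac{d^2}{2L}-\frac d2+\frac L2\,\theta(1-\theta).\tag{3}$$

**Lemma 3.3. (Block-diagonal formulation):** For every integer $1\le k\le d$ and every $N$,

$$\mathsf m(d,N,\sqrt k)\le\tau(d,k)+d.$$

*Proof.* Split the rows of $W$ into blocks $W_1,\dots,W_k$ whose heights $d_1,\dots,d_k$ differ by at most one. Restricting $D$ in (1) to the corresponding block-diagonal matrices gives the minimum $\sum_b\|W_b\|_*\ge\|W\|_*$. For $W=uv^\top$ with unit vectors $u,v$, this minimum is $\sum_b\|u_b\|_2\le\sqrt k$. The singular value decomposition and the triangle inequality then give (2b).

The dimension is $d+\sum_{j\ge1}\sum_b\max\{d_b-j,0\}$. For each $j$, no two of the integers $d_b-j$ have strictly opposite signs, so the inner sum equals $\max\{d-jk,0\}$. ∎

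Showing that this construction is essentially optimal raises two difficulties.

(i) A general agreement variable is not a matrix, and the functions $\phi_i$ need not be quadratic in $w_i$ or equal across agents.

(ii) Counting parameters is not enough, because an approximate formulation can use one value of $z$ for an open set of matrices.

We address the first in Section 4 and the second in Section 5.1.

## 4. FROM FORMULATIONS TO DOMINATING MATRICES

Here we show that, in a large network, the values of an arbitrary agreement variable index matrices that play the role of $D$ in (1).

### 4.1 Dual formulation with shared resources

Duality exchanges the nuclear norm for the spectral norm, and agreement on $m$ numbers for the balance of $m$ resources.

**Lemma 4.1. (Resource-sharing description of the spectral ball):** Suppose a $K$-formulation of dimension $m$ exists, and let $K'>K$. Then there are polytopes $\mathcal R_1,\dots,\mathcal R_N\subset\mathbb R^d\times\mathbb R^m$ such that:

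(a) if $\|Y\|\le1$, there are $p_1,\dots,p_N$ with $(y_i,p_i)\in\mathcal R_i$ and $\sum_ip_i=0$;

(b) if $(y_i,p_i)\in\mathcal R_i$ for all $i$ and $\sum_ip_i=0$, then $\|Y\|\le K'$.

*Proof.* By (2) at $W=0$, some $z_0$ satisfies $\sum_i\phi_i(0,z_0)=0$. After translating $z$ and adding constants that sum to zero, we may assume that $\phi_i(0,0)=0$ for all $i$.

Let $\beta:=\sqrt{K'/K}>1$. Choose finitely many matrices $W^l$ of unit nuclear norm such that $\|Y\|\le\beta\max_l\langle Y,W^l\rangle$ for all $Y$. Let $z^l$ satisfy (2b) for $W^l$, and put $t^l_i:=\phi_i(w^l_i,z^l)$. We claim that, whenever $\|Y\|\le1$, the linear system

$$\langle y_i,w^l_i\rangle+\langle p_i,z^l\rangle\le t^l_i\quad\forall i,l,\qquad\sum_ip_i=0\tag{4}$$

has a solution $p_1,\dots,p_N$. Otherwise, Farkas' lemma gives $\lambda_i^l\ge0$ and $z\in\mathbb R^m$ with

$$\sum_l\lambda^l_iz^l=z\quad\forall i,\qquad\sum_{i,l}\lambda^l_i\big(t^l_i-\langle y_i,w^l_i\rangle\big)<0 .$$

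Rescale so that $\sum_l\lambda^l_i\le1$ for every $i$, and set $w_i:=\sum_l\lambda^l_iw^l_i$. Convexity and $\phi_i(0,0)=0$ yield

$$\sum_i\phi_i(w_i,z)\le\sum_{i,l}\lambda_i^lt_i^l<\langle Y,W\rangle\le\|W\|_*,$$

which contradicts (2a). This proves the claim.

Now choose finitely many $Y^q$ with $\|Y^q\|\le1$ whose convex hull contains the spectral ball of radius $1/\beta$. Let $(p_i^q)_i$ solve (4) for $Y^q$, and define $\mathcal R_i:=\beta\operatorname{conv}\{(y^q_i,p^q_i)\}_q$. Part (a) follows by using the same convex combination for all agents.

For (b), every point of $\mathcal R_i$ satisfies the inequalities in (4) with right-hand side $\beta t_i^l$. Summing over $i$ gives $\langle Y,W^l\rangle\le\beta K$ for all $l$, and hence $\|Y\|\le\beta^2K=K'$. ∎

### 4.2 Domination along fibers

**Proposition 4.2. (Dominating matrices):** Suppose a $K$-formulation of dimension $m$ exists with $N>d^2$. Let $\eta:=d/(N-d^2)$, let $1\le r\le d$, and let

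$$R>K^2\,\frac{r(r+1)}2+m\eta r.\tag{5}$$

Then there is a continuous map $\zeta:\mathcal O_r\to\mathbb R^m$ such that each nonempty fiber admits a matrix $D\in\mathbb S^d$ with $\operatorname{trace}(D)=R$ and $D\succ A$ for all $A$ in that fiber.

*Proof.* Choose $K'>K$ for which (5) still holds, and take the polytopes of Lemma 4.1. The sets

$$\mathcal R^\eta_i:=\{(y,p)\in\mathcal R_i:\|y\|_2^2\le\eta\}$$

are compact and convex, and they are nonempty by part (a) with $Y=0$. Define

$$h_i(A,z):=\max_{(y,p)\in\mathcal R_i^\eta}\big(y^\top Ay-\langle z,p\rangle\big).$$

These functions are continuous, and convex in $z$.

*Step 1: construction of $\zeta$.* Fix $A\in\mathcal O_r$ and form the compact convex Minkowski sum

$$S:=\sum_{i=1}^N\operatorname{conv}\{(y^\top Ay,\,p):(y,p)\in\mathcal R^\eta_i\}.$$

It contains $(0,0)$. We show that $(s,0)\in S$ implies $s<R$.

Write $(s,0)$ using finitely many points and convex weights for each agent. Keeping the points fixed, maximize the first coordinate over the weights, subject to the $N$ normalizations and the $m$ equations stating that the second component vanishes. By (C1), some optimizer has at most $N+m$ nonzero weights. Every agent has at least one, so at most $m$ agents have more than one.

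Let $(\bar y_i,\bar p_i)\in\mathcal R_i$ be the average of the points $(y,p)$ of agent $i$ under these weights. Since $\sum_i\bar p_i=0$, Lemma 4.1(b) gives $\|\bar Y\|\le K'$. An agent with a single weight contributes $\bar y_i^\top A\bar y_i$ to the objective. Any other agent contributes at most $\eta\|A\|=\eta r$. As $A\succeq0$,

$$s\le\operatorname{trace}(A\bar Y\bar Y^\top)+m\eta r\le K'^2\operatorname{trace}(A)+m\eta r<R .$$

By (C2), some $z$ satisfies $\sum_ih_i(A,z)<R$. The same $z$ works in a neighborhood of $A$. A partition of unity and convexity in $z$ therefore give a continuous $\zeta$ with

$$\sum_{i=1}^Nh_i(A,\zeta(A))<R\qquad\forall A\in\mathcal O_r.\tag{6}$$

*Step 2: a bound on each fiber.* Fix a nonempty fiber $\mathcal Z=\zeta^{-1}(z)$ and form the compact convex set

$$S':=\operatorname{conv}\{(d\,u^\top Au,\ d\,uu^\top):\|u\|_2=1,\ A\in\mathcal Z\}\subset\mathbb R\times\mathbb S^d .$$

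Averaging over an orthonormal basis shows that its slice over $\mathrm I_d$ is nonempty. We show that $(s,\mathrm I_d)\in S'$ implies $s<R$.

By (C1), there are at most $d(d+1)/2\le d^2$ triples $(\lambda_l,u_l,A'_l)$, with $\lambda_l>0$, $\|u_l\|_2=1$ and $A_l'\in\mathcal Z$, such that

$$\sum_l\lambda_lu_lu_l^\top=\mathrm I_d,\qquad s\le\sum_l\lambda_l\,u_l^\top A'_lu_l .$$

Split each $\lambda_l$ into $\lceil\lambda_l/\eta\rceil$ equal parts. Since $\sum_l\lambda_l=d$, this produces at most $d/\eta+d^2=N$ parts. Associate with each part its square root times $u_l$, and pad with zero vectors. We obtain $v_1,\dots,v_N\in\mathbb R^d$ and $A_1,\dots,A_N\in\mathcal Z$ with

$$\|v_j\|_2^2\le\eta,\qquad\sum_jv_jv_j^\top=\mathrm I_d,\qquad s\le\sum_jv_j^\top A_jv_j .$$

For each $c\in\{1,\dots,N\}$, assign $v_{i+c}$ to agent $i$, with indices modulo $N$. The resulting matrix has spectral norm one. By Lemma 4.1(a), there are $p_i$ summing to zero with $(v_{i+c},p_i)\in\mathcal R_i^\eta$. Hence

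$$s\le\sum_i\big(v_{i+c}^\top A_{i+c}v_{i+c}-\langle z,p_i\rangle\big)\le\sum_ih_i(A_{i+c},z).$$

Averaging over $c$ and applying (6) to each $A_j$ gives $s\le\frac1N\sum_j\sum_ih_i(A_j,z)<R$.

*Step 3: the dominating matrix.* Applying (C2) to $S'$ gives $B\in\mathbb S^d$ such that

$$d\,u^\top Au-d\,u^\top Bu+\operatorname{trace}(B)<R$$

for all unit vectors $u$ and all $A\in\mathcal Z$. The matrix $D:=B+\frac{R-\operatorname{trace}(B)}d\,\mathrm I_d$ has the required properties. ∎

## 5. DIMENSION ANALYSIS

We first establish the sharp trade-off for large networks. We then treat small distortions and small networks.

### 5.1 The trade-off in large networks

The next result involves no convexity. Its proof also explains the choice of the spectrum $r,r-1,\dots,1$: summing over these thresholds the number of eigenvalues of $D$ above each one gives at most $\operatorname{trace}(D)$.

**Proposition 5.1. (Dimension of a dominating family):** Let $\zeta:\mathcal O_r\to\mathbb R^m$ be continuous. Suppose each nonempty fiber admits $D\in\mathbb S^d$ with $\operatorname{trace}(D)\le R$ and $D\succ A$ for all $A$ in that fiber. Then $m\ge rd-R$.

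*Proof. Step 1: a continuous choice of $D$.* For each $z\in\mathbb R^m$, let $D_z$ be a matrix as in the hypothesis, with $D_z:=0$ if the fiber is empty. The set $\{A\in\mathcal O_r:A\not\prec D_z\}$ is compact and its image under $\zeta$ misses $z$. Thus $D_z$ strictly dominates all fibers over a neighborhood of $z$. A partition of unity gives a continuous map $D:\mathbb R^m\to\mathbb S^d_{\succeq0}$ with

$$\operatorname{trace}(D(z))\le R\quad\forall z,\qquad D(\zeta(A))\succ A\quad\forall A\in\mathcal O_r.$$

*Step 2: a neighborhood of the graph.* For $1\le j\le r$, put $a_j:=r+1-j$. Let $V_j(z)$ be the span of the eigenvectors of $D(z)$ with eigenvalue at most $a_j$, and define

$$E:=\{(z,A)\in\mathbb R^m\times\mathcal O_r:\ F_j(A)\cap V_j(z)=\{0\}\ \text{ for }j=1,\dots,r\}.$$

A pair lies outside $E$ exactly when, for some $j$, a unit vector $x$ satisfies

$$(a_j\mathrm I_d-A)_+\,x=0\quad\text{and}\quad(D(z)-a_j\mathrm I_d)_+\,x=0.$$

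By compactness of the sphere this is a closed condition, so $E$ is open. Such a vector also satisfies $x^\top D(z)x\le a_j\le x^\top Ax$, which is impossible when $z=\zeta(A)$. Hence $E$ contains the graph of $\zeta$.

The homeomorphism $(z,A)\mapsto(z-\zeta(A),A)$ carries $E$ to an open set $E'$ containing $\{0\}\times\mathcal O_r$. By compactness, $E'$ contains $B\times\mathcal O_r$ for some open ball $B$. The isomorphism in (H1) factors through $H_c^m(E')$, and therefore

$$H^m_c(E)\ne0.\tag{7}$$

*Step 3: the slices of $E$ consist of large cells.* Fix $z$, and let $E_z:=\{A:(z,A)\in E\}$. Take an eigenbasis of $D(z)$ ordered by increasing eigenvalues $0\le\delta_1\le\dots\le\delta_d$. Then $V_j(z)$ is spanned by the first $n_j:=\dim V_j(z)$ basis vectors, and

$$\sum_{j=1}^r(d-n_j)=\sum_{l=1}^d\#\{a\in\{1,\dots,r\}:a<\delta_l\}\le\sum_{l=1}^d\delta_l\le R.\tag{8}$$

Consider the Schubert cells for this basis. The positions of the last nonzero coordinates of the nonzero vectors in $F_j$ are precisely $\pi(1),\dots,\pi(j)$. Thus $F_j\cap V_j(z)=\{0\}$ if and only if

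$$\pi(1),\dots,\pi(j)>n_j .$$

This condition depends only on $\pi$, so $E_z$ is a union of cells. It also shows that, in each of these cells, the first $n_j$ coordinates of $f_j$ are free for every $j$. By (8), every cell in $E_z$ has dimension at least $\sum_jn_j\ge rd-R$.

*Step 4: conclusion.* Suppose $m<rd-R$. Filter $E_z$ by its intersections with the skeleta of $\mathcal O_r$. These are closed in $E_z$, and each nonempty successive difference is a finite disjoint union of copies of some $\mathbb R^\ell$ with $\ell>m$. By (H2) and induction, $H_c^q(E_z)=0$ for all $q\le m$. This holds for every $z$, so (H3), applied to the projection $E\to\mathbb R^m$, contradicts (7). ∎

**Theorem 5.2. (Agreement dimension in large networks):** For $1\le K\le\sqrt d$ and $N>d^2$,

$$\Big(1-\frac{d^2}N\Big)\,\tau(d,K^2)\ \le\ \mathsf m(d,N,K)\ \le\ \tau(d,\lfloor K^2\rfloor)+d .$$

*Proof.* The upper bound is Lemma 3.3. For the lower bound, take a $K$-formulation of dimension $m$ and let $r:=\lfloor d/K^2\rfloor$. Propositions 4.2 and 5.1 give $m\ge rd-R$ for every $R$ satisfying (5). Letting $R$ decrease to the right-hand side of (5) and using (3),

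$$m(1+\eta r)\ge rd-K^2\,\frac{r(r+1)}2=\tau(d,K^2).$$

Finally, $1+\eta r\le1+\eta d=N/(N-d^2)$. ∎

**Corollary 5.3. (Optimality of block-diagonal agreement):** For every integer $1\le k\le d$ and every $N\ge d^4$,

$$\tau(d,k)\le\mathsf m(d,N,\sqrt k)\le\tau(d,k)+d .$$

Moreover, let $d\to\infty$ with $N/d^2\to\infty$ and $K^2=o(d)$. If $K^2$ takes integer values, or if $K\to\infty$, then

$$\mathsf m(d,N,K)=(1+o(1))\,\frac{d^2}{2K^2}.$$

*Proof.* The first lower bound is trivial for $d=1$. Otherwise it follows from Theorem 5.2, because $\mathsf m$ and $\tau(d,k)$ are integers and $d^2\tau(d,k)/N<1$. The asymptotic formula follows from the theorem and (3). ∎

**Remark 5.4. (Relation with Turán's theorem):** The number $\tau(d,k)$ is the least number of edges of a graph on $d$ vertices with no independent set of size $k+1$ (Turán, 1941). Suppose $D$ in (1) is restricted to the sparsity pattern of a graph with an independent set of size $\alpha$. The matrix whose only nonzero column is the indicator of that set has nuclear norm $\sqrt\alpha$ and cost at least $\alpha$, so $K^2\ge\alpha$. For these special formulations, the lower bound thus follows from Turán's theorem. Corollary 5.3 extends it to all separable convex formulations.

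### 5.2 Distortion below $\sqrt2$

The remaining results use a direct exchange argument. Given a $K$-formulation and $\varepsilon>0$, there is a continuous map $\xi:\mathbb R^{d\times N}\to\mathbb R^m$ with

$$\sum_i\phi_i(w_i,\xi(W))\le K\|W\|_*+\varepsilon\qquad\forall W.$$

To construct it, take a locally finite triangulation of $\mathbb R^{d\times N}$ by simplices of nuclear-norm diameter at most $\varepsilon/K$. Define $\xi$ at the vertices by (2b) and interpolate affinely. The inequality follows from convexity.

Suppose $W^1,\dots,W^n$ have the same image under $\xi$. Form $\tilde W^1,\dots,\tilde W^n$ by permuting, separately for each $i$, the $i$th columns among these matrices. The total of the local functions does not change, so (2a) gives

$$\sum_{j=1}^n\|\tilde W^j\|_*\le K\sum_{j=1}^n\|W^j\|_*+n\varepsilon.\tag{9}$$

In particular, suppose $W^j=[G_j|\cdots|G_j]$ consists of $n$ equal blocks, so that $\|W^j\|_*=\sqrt n\,\|G_j\|_*$. Taking the $\tilde W^j$ to be the cyclic block shifts of $[G_1|\cdots|G_n]$ yields

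$$\|[G_1|\cdots|G_n]\|_*\le\frac K{\sqrt n}\sum_{j=1}^n\|G_j\|_*+\varepsilon.\tag{10}$$

We combine this with a matrix version of the proof of the topological Radon theorem (Bajmóczy and Bárány, 1979).

**Theorem 5.5. (Minimality of the full auxiliary matrix):** One has $\mathsf m(d,N,K)=d(d+1)/2$ in each of the following cases:

(a) $1\le K<\sqrt2$ and $N\ge2d$;

(b) $K=1$ and $N\ge d+1$.

*Proof.* The upper bound is (1). Suppose a formulation has dimension $m<d(d+1)/2$. The set $\Sigma:=\{X\in\mathbb S^d:\|X\|_*=1\}$ is a centrally symmetric sphere of dimension at least $m$. By the Borsuk–Ulam theorem, every continuous map $\Sigma\to\mathbb R^m$ takes equal values at some pair $X,-X$. Note that $(-X)_+=X_-$ and $\|X_+\|_*+\|X_-\|_*=1$.

(a) By monotonicity, assume $N=2d$. Apply the Borsuk–Ulam theorem to $X\mapsto\xi([X_+|X_+])$. For the resulting $X$, inequality (10) gives

$$1=\operatorname{trace}\sqrt{X_+^2+X_-^2}=\|[X_+|X_-]\|_*\le\frac K{\sqrt2}+\varepsilon,$$

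which is false for small $\varepsilon$.

(b) Assume $N=d+1$. Choose $Y\in\mathbb R^{d\times N}$ with $YY^\top=\mathrm I_d$ whose kernel is spanned by the all-ones vector $\mathbf 1$. Apply the Borsuk–Ulam theorem to $X\mapsto\xi(X_+Y)$. Exchanging the $i$th columns of $X_+Y$ and $X_-Y$ produces

$$U_i:=X_+Y-Xy_ie_i^\top,\qquad U_i':=X_-Y+Xy_ie_i^\top .$$

By (9), $\|U_i\|_*+\|U'_i\|_*\le1+\varepsilon$ for all $i$. Since $\varepsilon$ is arbitrary and $\Sigma$ is compact, some $X\in\Sigma$ satisfies these inequalities with $\varepsilon=0$.

Now $\langle Y,U_i+U_i'\rangle=1$ and $\|Y\|=1$, so $\langle Y,U_i\rangle=\|U_i\|_*$. Every right singular vector $v$ of $U_i$ with positive singular value must then have $\|Yv\|_2=1$, and hence $v\perp\mathbf 1$. It follows that $0=U_i\mathbf 1=-Xy_i$ for all $i$. The $y_i$ span $\mathbb R^d$, so $X=0$, a contradiction. ∎

The threshold $\sqrt2$ is sharp for every $d\ge2$, since Lemma 3.3 gives $\mathsf m(d,N,\sqrt2)\le\lfloor(d+1)^2/4\rfloor$.

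### 5.3 Smaller networks

At the price of a constant factor, the requirement $N>d^2$ can be removed.

**Proposition 5.6. (Agreement dimension in smaller networks):** If $\min\{d,N\}\ge202K^2$, then

$$\mathsf m(d,N,K)\ge10^{-4}\,\frac{d\min\{d,N\}}{K^2}.$$

*Proof.* Let $n:=\lceil100K^2\rceil\le101K^2$ and $r:=\lfloor\min\{d,N\}/(2n)\rfloor$. Then $1\le r\le d/200$ and $r\ge\min\{d,N\}/(404K^2)$. It suffices to rule out a formulation with $nr$ agents and dimension $m\le rd/20$. Adding an unused coordinate if necessary, assume $m\ge1$.

Take $\xi$ with $\varepsilon=1$, and apply (G1) to $G\mapsto\xi([G|\cdots|G])$ on $\mathbb R^{d\times r}$. By Markov's inequality, $\gamma_m(\sqrt{2m}B^m)\ge1/2$. Thus there is a fiber $\mathcal Z$ such that, with probability at least $1/2$, a standard Gaussian matrix $G$ admits $G'\in\mathcal Z$ with

$$\|G-G'\|_*\le\sqrt r\,\|G-G'\|_{\mathcal F}\le\sqrt{2mr}\le0.32\,r\sqrt d .$$

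Let $P$ be any orthogonal projection of rank at least $d/2$. Apply (G2) with $t=2$, noting that $\sqrt r+2\le3\sqrt{d/200}$. With probability at least $1-2e^{-2}>1/2$,

$$\|PG\|_*\ge0.49\,r\sqrt d,\qquad\|G\|_*\le1.22\,r\sqrt d .$$

The two events intersect. Hence some $G'\in\mathcal Z$ has $\|PG'\|_*\ge0.17\,r\sqrt d$ and $\|G'\|_*\le1.54\,r\sqrt d$.

Choose $G_1,\dots,G_n\in\mathcal Z$ successively in this way, with $P_j$ projecting onto the orthogonal complement of the columns of $G_1,\dots,G_{j-1}$. This is allowed because $nr\le d/2$. In a suitable orthonormal basis, $[G_1|\cdots|G_n]$ is block triangular with diagonal blocks $P_jG_j$. Deleting off-diagonal blocks does not increase the nuclear norm, so (10) gives

$$0.17\,nr\sqrt d\le1.54\,K\sqrt n\,r\sqrt d+1\le0.154\,nr\sqrt d+1 .$$

This is false because $n\ge100$. ∎

Together with the upper bounds of Section 3, this shows that $\mathsf m(d,N,K)$ has order $d^2/K^2$ throughout $N\ge d\ge202K^2$. For fixed $K$ and $202K^2\le N\le d$, it has order $dN$, the cost of agreeing on the whole matrix $W$.

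## 6. EXAMPLE

The matrix completion example of Mateos-Núñez and Cortés (2015) has $d=8$ and $N=20$, so the agents agree on $36$ numbers. By Theorem 5.5, every formulation with $35$ numbers has distortion at least $\sqrt2$. Two diagonal blocks attain that distortion with $20$ numbers.

In fact $16$ numbers suffice, so block-diagonal agreement is not always exactly optimal. For even $d$, let $J$ be orthogonal with $J^2=-\mathrm I_d$. Restrict $D$ in (1) to the symmetric matrices commuting with $J$, a space of dimension $d^2/4$. With $S=\sqrt{WW^\top}$, the matrix $D=(S+JSJ^\top)/\sqrt2$ belongs to this space. It satisfies $D\succeq S/\sqrt2$ and has trace $\sqrt2\|W\|_*$, so its cost is at most $\sqrt2\|W\|_*$.

For $d=100$ and $N\ge d^4$, our bounds are as follows.

| Distortion | Necessary | Sufficient |
|---|---|---|
| $1\le K<\sqrt2$ | 5050 | 5050 |
| $K=\sqrt2$ | 2450 | 2500 |
| $K=2$ | 1200 | 1300 |
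| $K=\sqrt{10}$ | 450 | 550 |

## 7. CONCLUSIONS

We have determined how many numbers a network must agree on to make the nuclear norm separable and convex. The answer is exact for distortion below $\sqrt2$ when $N\ge2d$. In large networks it is within an additive $d$ at every distortion $\sqrt k$ with $k\le d$ an integer.

Three questions remain open. For a fixed noninteger $K^2>2$, the leading constants in our two bounds differ by the factor $K^2/\lfloor K^2\rfloor<3/2$, and we do not know whether the jump at $\sqrt2$ recurs at $\sqrt3,\sqrt4,\dots$ The term linear in $d$ is undetermined for $K\ge\sqrt2$. Finally, the dependence on $K$ is not settled when there are far fewer agents than features.
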